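\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\RN}{\mathbb{R}^N}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\phase}{\operatorname{phase}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\corr}{\operatorname{corr}}

\begin{document}

\title{Spurious Local Maxima in Bispectrum Inversion:\\
Examples with Almost Full or Almost Flat Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the non-convex program of Bendory, Boumal, Ma, Zhao and Singer for recovering the Fourier phases of a length-$N$ signal from its bispectrum. They conjectured that, with exact data and unit weights, its second-order critical points are all global maxima. We construct examples showing how little room there is for such a guarantee. First, for $N=p(p-1)$ with $p\geq7$ prime, the unit-weight program has spurious strict local maxima for every signal whose Fourier transform vanishes exactly on a prescribed set of fewer than $2\sqrt N$ frequencies. These signals are still determined by their bispectra. Second, for $N=q^2+q+1$ with $q$ a large odd prime power, the program with the usual magnitude weights has such maxima for signals whose Fourier magnitudes all equal $1+O(N^{-1/4})$. In both families the spurious phases have correlation $O(N^{-1/4})$ with the true ones. Third, for primes $N\equiv3\bmod4$, the known linear lower bound on the value of a second-order critical point has the optimal order if the weights may differ from one by $O(1/N)$. The conjecture for exactly unit weights and a nowhere vanishing Fourier transform remains open.
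\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the recovery of a signal $x$ of length $N$, up to a circular shift, from its \emph{bispectrum}
\[
B[k_1,k_2]=y[k_1]\,\overline{y[k_2]}\,y[k_2-k_1],
\]
where $y$ is the discrete Fourier transform (DFT) of $x$. The task arises in multireference alignment (MRA), a model problem for cryo-electron microscopy in which one observes many noisy, randomly shifted copies of $x$. Averaging over the observations gives the Fourier magnitudes and the bispectrum, and what remains is to find the Fourier phases.

For this step, Bendory, Boumal, Ma, Zhao and Singer~\cite{BBMZS} maximize
\begin{equation}\label{eq:f}
f(z)=\sum_{k_1,k_2}W[k_1,k_2]^2\,\Re\Big\{\tilde B[k_1,k_2]\,\overline{z[k_1]}\,z[k_2]\,\overline{z[k_2-k_1]}\Big\}
\quad\text{subject to }|z[k]|=1,
\end{equation}
where $\tilde B=\phase(B)$ and $W$ is a matrix of weights. In their experiments, local optimization from a random start finds the signal. For exact data, unit weights and a non-vanishing DFT, they prove that every second-order critical point satisfies
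\begin{equation}\label{eq:known}
f(z)\geq\tfrac23(\sqrt3-1)N
\end{equation}
\cite[Lemma V.5]{BBMZS}, and they conjecture that every such point attains the maximum $N^2$. We ask how far a guarantee of this kind can extend.

Earlier work points in two directions. On the positive side, the model for the conjecture is phase synchronization, whose landscape is robustly benign. It has no spurious local maxima under moderate noise~\cite{Boumal}. With exact data, it has none even after a fifth of the measurements at each node are deleted~\cite{LXB}. For the bispectrum itself, recovery guarantees are available for other methods~\cite{Perry,CZZ,DFZ}.

On the negative side, it is observed in~\cite{BBMZS} that for real signals of even length a wrong sign of $z[N/2]$ can give a local maximum, which flipping that sign repairs. The closest results to ours are by Fan, Sun, Wang and Wu~\cite{FSWW}. They show that~\eqref{eq:f} with $W=|B|$ governs the MRA likelihood at high noise, and they find open sets of real signals with spurious local optima for even $N\geq6$ and odd $N\geq53$. A counterpart for continuous shifts appears in~\cite{FLSWX}. These results do not address unit weights, and they leave open that the landscape is benign whenever the spectrum is reasonably flat.

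In this work we show that the robustness of phase synchronization has no analogue for the bispectrum. With unit weights, the absence of a vanishing fraction of the frequencies can create spurious local maxima. With magnitude weights, a vanishing ripple in the spectrum can do the same. These maxima are nearly orthogonal to the truth, and they exist in both the real and the complex formulations. We also show that the order of~\eqref{eq:known} is optimal in a class of weights to which its proof extends. Table~\ref{tab} lists the examples. None of them has both unit weights and a non-vanishing DFT, so we do not decide the conjecture in that exact form.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l|l|}
\hline
Result & Length $N$ & Weights & Spectrum & Type of point & $f/\max f$\\ \hline
Thm.~\ref{thm:unit} & $p(p-1)$ & $W\equiv1$ & $2p-2$ prescribed zeros & strict local maximum & $\sqrt p/(p-2)$\\ \hline
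Thm.~\ref{thm:flat} & $q^2+q+1$ & $W=|B|^\gamma$ & prescribed, $|y|=1+O(N^{-1/4})$ & strict local maximum & $O(N^{-1/4})$\\ \hline
Thm.~\ref{thm:low} & prime, $3\bmod4$ & $W=1-O(1/N)$ & non-vanishing & second-order critical & $(3+o(1))/N$\\ \hline
Prop.~\ref{prop:six} & $6$, complex case & $W\equiv1$ & only $y[0]$ vanishes & second-order critical & $0$\\ \hline
\end{tabular}
\caption{Non-optimal points of~\eqref{eq:f} with exact data. Here $p\geq7$ is prime, $q$ is a large odd prime power and $\gamma>0$ is fixed.}
\label{tab}
\end{table}

The local maxima are built from dense \emph{Sidon sets}, that is, subsets of $\ZN$ in which no nonzero difference occurs twice. We use the classical sets of J.~Singer~\cite{Singer} and of Ruzsa~\cite{Ruzsa}; the latter are the Welch arrays of~\cite{Golomb}. What we add is their connection to the Hessian of~\eqref{eq:f}, and a modification of Singer's sets that makes this Hessian definite.

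Section~\ref{sec:domain} derives a test for local optimality. Section~\ref{sec:unit} applies it to unit weights and Section~\ref{sec:flat} to almost flat spectra. Section~\ref{sec:low} concerns the bound~\eqref{eq:known}, and Section~\ref{sec:conclusion} concludes.

Our notation is as follows. Indices are taken modulo $N$, and $\omega=e^{2\pi i/N}$. The DFT of $s$ is $\hat s[a]=\sum_ns[n]\omega^{-an}$, and $*$ is circular convolution. Products and powers of vectors are entry-wise, as is $|B|^\gamma$. We set $\phase(c)=c/|c|$ for $c\neq0$ and $\phase(0)=0$. The indicator of a set $D$ is $\one_D$, and $J$ is the all-ones matrix. For a matrix $G$, $\|G\|$ is the operator norm and $G_{UD}$ is the block with rows in $U$ and columns in $D$. The Legendre symbol modulo an odd prime $p$ is $\chi$. We use two standard facts~\cite{IR}: a Gauss sum over $\F_p$ of two nontrivial characters has modulus $\sqrt p$, and $\sum_t\chi(t(t+c))=-1$ for $c\neq0$.

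\section{Optimization over phases in the signal domain}\label{sec:domain}

The data are exact throughout. Let $\Omega$ be the support of $y$; in all our examples $\Omega=-\Omega$. Phases outside $\Omega$ do not appear in~\eqref{eq:f}, so we optimize over the torus $\calM$ of phases indexed by $\Omega$. In terms of the relative phases $u=z\,\overline{\phase(y)}$, the cost is
\begin{equation}\label{eq:fu}
f(u)=\sum_{a,b,a+b\in\Omega}w(a,b)\,\Re\big\{u[a]u[b]\overline{u[a+b]}\big\},
\qquad w(a,b)=W[a,a+b]^2 .
\end{equation}
The shifts of $x$ correspond to the global maxima $u[a]=\omega^{an}$. We measure closeness to them by
\[
\corr(u)=\max_n\frac1{|\Omega|}\Big|\sum_{a\in\Omega}u[a]\omega^{an}\Big|.
\]

Derivatives are taken in the angles of $u$. A point is \emph{second-order critical} if its gradient vanishes and its Hessian is negative semidefinite. We call it a \emph{trap} if, in addition, the Hessian is negative definite and the point is not a global maximum. A trap is thus a spurious strict local maximum. All our traps satisfy $u[-a]=\overline{u[a]}$. For real $x$ they therefore remain traps under the symmetry constraints $z[-a]=\overline{z[a]}$.

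Suppose the weights have the product form
\begin{equation}\label{eq:product}
w(a,b)=r[a]\,r[b]\,r[a+b].
\end{equation}
Unit weights correspond to $r\equiv1$, and $W=|B|^\gamma$ corresponds to $r=|y|^{2\gamma}$. Let $s$ be the vector whose DFT is $ru$ on $\Omega$ and zero elsewhere. Parseval's identity gives
\begin{equation}\label{eq:cubic}
f(u)=N^2\sum_n|s[n]|^2\,\Re\{s[n]\}.
\end{equation}
We are thus maximizing the skewness of $s$ given its Fourier magnitudes, a viewpoint familiar from blind deconvolution~\cite{Donoho}. Our approach is to design $s$ first and read off $r$ and $u$ from it.

Fix $s\in\RN$, let $\Omega$ be the support of $\hat s$, and put $r=|\hat s|$ and $u=\phase(\hat s)$. The real perturbations that preserve the magnitudes to first order form the space
\[
\calV=\big\{v\in\RN:\ \hat v=0\text{ outside }\Omega,\ \ \Re\{\hat v\,\overline u\}=0\text{ on }\Omega\big\}.
\]
For a positive even function $\lambda$ on $\Omega$, write $\|v\|_\lambda^2=\frac1N\sum_{a\in\Omega}\lambda[a]|\hat v[a]|^2$. The three lemmas below are proved in Appendix~\ref{app:lemmas}.

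\begin{lem}\label{lem:hess}
Suppose that $\widehat{s^2}=\lambda\hat s$ on $\Omega$ for a positive function $\lambda$, and that
\begin{enumerate}
\item[(a)] $2\sum_ns[n]v[n]^2<\|v\|_\lambda^2$ for all nonzero $v\in\calV$;
\item[(b)] $2\max s<3\min\lambda$.
\end{enumerate}
Then, for the weights~\eqref{eq:product}, $u$ is a critical point of $f$ on $\calM$ with negative definite Hessian.
\end{lem}

Condition (a) is the delicate one. When $s$ is concentrated on few entries, the next lemma reduces it to a small matrix.

\begin{lem}\label{lem:test}
For a positive even function $\mu$ on $\Omega$, let
\begin{equation}\label{eq:G}
G[m,n]=\frac1N\sum_{a\in\Omega}\mu[a]\big(\omega^{a(m-n)}-u[a]^2\omega^{a(m+n)}\big).
\end{equation}
Then $G$ is real and positive semidefinite, and $\|G\|\leq2\max\mu$. For every non-negative $d\in\RN$ and every $v\in\calV$,
\[
2\sum_nd[n]v[n]^2\leq\big\|\diag(\sqrt d)\,G\,\diag(\sqrt d)\big\|\;\|v\|_{1/\mu}^2 .
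\]
\end{lem}

An example of one length yields examples for all multiples of that length.

\begin{lem}\label{lem:lift}
If $s$ satisfies the hypotheses of Lemma~\ref{lem:hess}, then so does the vector of length $jN$ obtained by inserting $j-1$ zeros after each entry. This extends $\Omega$, $r$ and $u$ periodically, and changes neither $f(u)/\max f$ nor $\corr(u)$.
\end{lem}

To see why Sidon sets are natural candidates, take $s=\one_D$. Since $s^2=s$, the first hypothesis of Lemma~\ref{lem:hess} holds with $\lambda\equiv1$. Now let $N=q^2+q+1$ and let $D$ be a Singer set: it has $q+1$ elements, and each nonzero residue is a difference of two of them in exactly one way. Then $|\hat s[a]|=\sqrt q$ for all $a\neq0$. With $\mu\equiv1$, counting sums and differences in $D$ gives
\begin{equation}\label{eq:singer}
G_{DD}=\big((q+1)I-J\big)/q,\qquad\|G_{DD}\|=1+1/q .
\end{equation}
The test requires a norm below one, so it fails by only $1/q$. The next two sections close this gap in two different ways.

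\section{Spurious maxima with unit weights}\label{sec:unit}

Our first example keeps all weights equal to one and removes a few frequencies from the signal.

\begin{thm}\label{thm:unit}
Let $p\geq7$ be prime and let $N$ be a multiple of $p(p-1)$. Let $x$ be any real or complex signal whose DFT vanishes exactly at the multiples of $p$ and the multiples of $p-1$, which are a fraction $2/p$ of all frequencies. Take $W\equiv1$.
\begin{enumerate}
\item The bispectrum determines $x$ up to a shift, and the global maxima of $f$ on $\calM$ are exactly the phases of the $N$ shifts of $x$.
\item The function $f$ has a trap $u$ with
\[
\frac{f(u)}{\max f}=\frac{\sqrt p}{p-2},\qquad\corr(u)=\frac{\sqrt p}{p-1}.
\]
\item For $N=p(p-1)$ there are at least $N\varphi(p-1)$ such traps, where $\varphi$ is Euler's function.
\end{enumerate}
\end{thm}

The trap is explicit. For $N=p(p-1)$ and a primitive root $\zeta$ modulo $p$, it is $u=\phase(\widehat{\one_D})$ on $\Omega$, where
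\[
D=\{n\in\ZN:\ \zeta^n\equiv n\bmod p\}.
\]
For instance, $p=7$ and $\zeta=3$ give $N=42$ and $D=\{2,4,5,27,31,36\}$.

The idea is that $\one_D$ has very little energy on the missing nonzero frequencies. Removing them hardly changes $s$, but it removes directions of escape. Each of the two missing subgroups lowers the norm in~\eqref{eq:singer} by about $1/p$, which brings it from about $1+1/p$ to $1-1/p$. The proof is in Appendix~\ref{app:unit}.

\section{Spurious maxima with an almost flat spectrum}\label{sec:flat}

We now keep every frequency and use the weights $W=|B|^\gamma$. The choice $\gamma=1/2$ is suggested in~\cite{BBMZS}, and $\gamma=1$ is the one studied in~\cite{FSWW}. For a perfectly flat spectrum, both reduce to unit weights.

\begin{thm}\label{thm:flat}
There are absolute constants $C$ and $q_0$ with the following property. Let $q\geq q_0$ be an odd prime power and let $N$ be a multiple of $q^2+q+1$. There is a positive even $r\in\RN$ with
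\[
|r[a]-1|\leq C/\sqrt q\quad\text{for all }a
\]
such that, for every $\gamma>0$ and every real or complex signal with $|y|^{2\gamma}=r$, the function $f$ with $W=|B|^\gamma$ has a trap $u$ satisfying
\[
f(u)/\max f\leq C/\sqrt q,\qquad\corr(u)\leq C/\sqrt q .
\]
\end{thm}

Consequently, for fixed $\gamma$ there is no $\varepsilon>0$ such that $\max|y|\leq(1+\varepsilon)\min|y|$ excludes traps for all lengths. Any tolerance that does exclude them must be $O(N^{-1/4})$ along the lengths $q^2+q+1$. By the implicit function theorem, a trap survives sufficiently small changes of the coefficients of $f$. These traps therefore occur on an open set of signals, and they remain when $B$ is replaced by a sufficiently accurate estimate.

The construction starts from a Singer set $D$ and changes six entries of $\one_D$ from $1$ to about $-1/2$. Writing $g\approx s^2$, we arrange that $\hat s\approx|\hat g|^2\hat g/L$ at nonzero frequencies, for a constant $L$. The purpose of the cubic power is that $\mu=|\hat g|^2/L$ and $\mu u^2\approx\hat g^2/L$ become polynomials in $\hat g$ and its conjugate. The Sidon property then evaluates $G_{DD}$, and its norm is at most $1-(1-o(1))/(8q)$.

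The six entries must be in general position, so that the other entries of $s$ do not cancel this gain. For $n\notin D$ and $m\in D$, there are unique $m',m''\in D$ with $n=m+m'-m''$. Set $\iota_n(m)=m'$. This defines an involution of $D$.

\begin{lem}\label{lem:six}
For every sufficiently large odd prime power $q$, there are a Singer set $D\subset\mathbb{Z}_{q^2+q+1}$ and a set $Z\subset D$ of six elements such that $|Z\cap\iota_n(Z)|\leq4$ for all $n\notin D$.
\end{lem}

The lemma is proved in Appendix~\ref{app:six} and the theorem in Appendix~\ref{app:flat}.

\section{Second-order critical points of low value}\label{sec:low}

The bound~\eqref{eq:known} falls short of the conjectured value by a factor of order $N$. Its proof does not need all weights to equal one. Call the weights \emph{admissible} if $0\leq w(a,b)\leq1$, with $w(a,b)=1$ whenever one of $a,b,a+b$ is zero. In this class the bound is sharp up to its constant, already for weights very close to one.

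\begin{thm}\label{thm:low}
Let $x$ have a non-vanishing DFT.
\begin{enumerate}
\item For admissible weights, every second-order critical point on $\calM$ satisfies~\eqref{eq:known}.
\item Let $N\geq7$ be a prime with $N\equiv3\bmod4$. There are admissible weights $w(a,b)\in\{1,1-\frac4{N+1}\}$ for which $f$ has a second-order critical point of value $3N-2$, while $\max f\geq N^2-4N$.
\end{enumerate}
\end{thm}

Part 1 is the argument of~\cite{BBMZS}, which we include for completeness. In part 2 the point is $u[0]=1$ and $u[a]=i\chi(a)$ for $a\neq0$. Every triple product that avoids frequency zero is then purely imaginary, so it contributes to neither the value nor the Hessian. The weights are chosen only to cancel the gradient, and are not derived from the magnitudes of the signal. See Appendix~\ref{app:low}.

In one small case the gradient cancels by itself. The case is relevant because the MRA algorithm of~\cite{BBMZS} subtracts the mean before it computes the bispectrum.

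\begin{proposition}\label{prop:six}
Let $x\in\mathbb{C}^6$ have $y[0]=0$ and no other vanishing Fourier coefficient, and take $W\equiv1$. Then $f$ has a second-order critical point on $\calM$ of value $0$, whereas $\max f=20$.
\end{proposition}

\begin{proof}
Let $\epsilon=(0,1,1,1,-1,1)$ and $u=i\epsilon$ on $\Omega=\{1,\dots,5\}$. All $20$ triple products in~\eqref{eq:fu} are purely imaginary, so the value and the Hessian vanish. The derivative in the angle of $u[k]$ is
\[
-\epsilon[k]\Big(2\sum_b\epsilon[b]\epsilon[k+b]-\sum_b\epsilon[b]\epsilon[k-b]\Big).
\]
For $k=1,\dots,5$, the first sum equals $0,2,0,2,0$ and the second equals $0,4,0,4,0$.
\end{proof}

\section{Conclusions and perspective}\label{sec:conclusion}

We have shown that a benign landscape for bispectrum inversion cannot follow from the spectrum being almost full or almost flat. For infinitely many lengths, traps appear with unit weights when fewer than $2\sqrt N$ coefficients vanish. For infinitely many lengths, they also appear with magnitude weights when the spectrum varies by $O(N^{-1/4})$. A proof of the conjecture of~\cite{BBMZS} would have to distinguish unit weights from weights that differ by $O(1/N)$.

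Several questions remain. The first is the conjecture itself, for unit weights and a non-vanishing DFT. We also do not know whether the exponents $1/2$ and $1/4$ can be improved, or whether such examples exist for all large lengths. Finally, we have not estimated the basins of the traps, so our results do not conflict with the observed success of random initialization.

\appendix
\numberwithin{equation}{subsection}

\subsection{Proofs of Lemmas~\ref{lem:hess}--\ref{lem:lift}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Since $s$ is real, $\lambda$ is even. For $\theta\in\mathbb{R}^\Omega$, define $s_t$ by $\hat s_t=e^{it\theta}\hat s$. Its first two derivatives $\dot s$ and $\ddot s$ at $t=0$ have DFTs $i\theta\hat s$ and $-\theta^2\hat s$. By Parseval's identity and $\widehat{s^2}=\lambda\hat s$,
\[
\Re\sum_ns[n]^2\dot s[n]=0,\qquad
\Re\sum_ns[n]^2\ddot s[n]=-\|\dot s\|_\lambda^2 .
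\]
Write $\dot s=v+iv'$ with $v,v'$ real. Both have spectrum in $\Omega$, and $\|\dot s\|_\lambda^2=\|v\|_\lambda^2+\|v'\|_\lambda^2$ because $\lambda$ is even. Moreover $\hat v[a]=\frac i2(\theta[a]-\theta[-a])\hat s[a]$, so $v\in\calV$.

At a complex number $\xi+i\eta$, the summand in~\eqref{eq:cubic} is $\xi^3+\xi\eta^2$. Hence the first derivative of $f/N^2$ along $s_t$ is $3\Re\sum s^2\dot s=0$. The second derivative is
\[
3\Re\sum s^2\ddot s+\sum s\,(6v^2+2v'^2)
=3\Big(2\sum sv^2-\|v\|_\lambda^2\Big)+\Big(2\sum sv'^2-3\|v'\|_\lambda^2\Big).
\]
By (a) and (b), this is negative unless $v=v'=0$, that is, unless $\theta=0$.
\end{proof}

For the other two proofs, let $\Pi$ be the orthogonal projector onto vectors with spectrum in $\Omega$. Define $H$ by $\widehat{Hv}[a]=u[a]^2\hat v[-a]$ on $\Omega$ and zero elsewhere. Then $H$ is real and symmetric, $H^2=\Pi$, and $\calV=\{v\in\RN:Hv=-v\}$.

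\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $C_\mu$ multiply the DFT by $\mu$ on $\Omega$ and by zero elsewhere. It commutes with $H$, and $G=C_\mu(\Pi-H)$. Since $(\Pi-H)/2$ is an orthogonal projector, $G$ is positive semidefinite with norm at most $2\max\mu$.

For $v\in\calV$, put $\xi=\frac12G^{1/2}C_{1/\mu}v$. Then $G^{1/2}\xi=v$ and $\|\xi\|_2^2=\frac12\|v\|_{1/\mu}^2$. Therefore
\[
2\sum dv^2=2\big\|\diag(\sqrt d)G^{1/2}\xi\big\|_2^2
\leq\big\|\diag(\sqrt d)\,G\,\diag(\sqrt d)\big\|\,\|v\|_{1/\mu}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Inserting zeros extends $\hat s$ and $\widehat{s^2}$ periodically. It therefore extends $\lambda$ periodically and preserves (b). The new matrices $H[m,n]$ and $C_\lambda[m,n]$ vanish unless $j$ divides $m+n$ and $m-n$, respectively.

Split $v\in\calV$ as $v_0+v_1$, where $v_0$ is the restriction of $v$ to the multiples of $j$. Both parts then lie in $\calV$, and
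\[
\|v\|_\lambda^2-2\sum sv^2=\Big(\|v_0\|_\lambda^2-2\sum sv_0^2\Big)+\|v_1\|_\lambda^2 .
\]
The bracket is the corresponding expression for length $N$, evaluated at a vector of the original space $\calV$. This gives (a).

Each term of~\eqref{eq:fu} is now repeated $j^2$ times, so $f(u)/\max f$ is unchanged. The normalized sums defining $\corr(u)$ take their old values when $j$ divides $n$, and vanish otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unit}}\label{app:unit}

\emph{Uniqueness.} A translate of $\Omega$ excludes one residue modulo $p$ and one modulo $p-1$. Since $p-1>4$, any four translates of $\Omega$ have a common point.

Let $y'$ be the DFT of a signal with the same bispectrum as $x$. For any $t$, choose $a$ with $a,a+t\in\Omega$. The entry $B[t,a+t]$ shows first that $y'[t]\neq0$ for $t\in\Omega$, and then that $y'[t]=0$ for $t\notin\Omega$. The ratio $\psi=y'/y$ satisfies
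\begin{equation}\label{eq:psi}
\psi[a]\psi[b]\overline{\psi[a+b]}=1\qquad\text{whenever }a,b,a+b\in\Omega .
\end{equation}
Put $\ell=\log|\psi|$. Given $a,c\in\Omega$, choose $b$ with $b,a+b,b+c,a+b+c\in\Omega$. Expanding $\ell[a+b+c]$ in two ways gives $\ell[a]+\ell[b]-\ell[c]=\ell[b]+\ell[c]-\ell[a]$. So $\ell$ is constant, and by~\eqref{eq:psi} it is zero.

For $t\in\ZN$, set $\Psi[t]=\psi[a+t]/\psi[a]$, using any $a$ with $a,a+t\in\Omega$. By~\eqref{eq:psi}, two choices of $a$ whose difference lies in $\Omega$ give the same value. Any two choices are related in this way to a common third one, by the property of four translates. Thus $\Psi$ is well defined, and it extends $\psi$. Choosing $a$ with $a,a+t,a+t+t'\in\Omega$ shows that $\Psi[t+t']=\Psi[t]\Psi[t']$. Hence $\Psi$ is a character, and the two signals differ by a shift. A global maximum $u$ of~\eqref{eq:fu} also satisfies~\eqref{eq:psi}, which completes part 1.

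\emph{The critical point.} By Lemma~\ref{lem:lift} we may take $N=p(p-1)$. Identify $\ZN$ with $\F_p^*\times\F_p$ through $n\mapsto(\zeta^n,n\bmod p)$, and put $\rho=1/(p-1)$. Then $\Omega$ consists of the characters that are nontrivial on both factors, so
\[
\Pi=(I-\rho J)\otimes(I-J/p).
\]
We have $D=\{(t,t):t\in\F_p^*\}$. Let $U=\F_p^*\times\{0\}$ and
\[
s=\Pi\one_D=\one_D+\rho\one_U-\rho .
\]
On $\Omega$, $\hat s$ is a Gauss sum, so $|\hat s|=\sqrt p$. The weights~\eqref{eq:product} are thus unit weights times the constant $p^{3/2}$.

Since $s^2=(1-2\rho)\one_D+\rho^2(1-\one_U)$ and $\Pi$ annihilates $1-\one_U$, we get $\widehat{s^2}=\lambda\hat s$ on $\Omega$ with $\lambda\equiv1-2\rho$. Condition (b) of Lemma~\ref{lem:hess} reads $2(1-\rho)<3(1-2\rho)$, which holds because $\rho<1/4$. Condition (a) reads $2\sum dv^2<\|v\|_2^2$, where $d=\one_D+\rho\one_U$.

\emph{The Hessian.} We apply Lemma~\ref{lem:test} with $\mu\equiv1$. Then $G=\Pi-H$ and $H[m,n]=\frac1p(\Pi R)[m+n]$, where $R=\one_D*\one_D$. Counting the roots of a quadratic gives $R(\alpha,\beta)=1+\chi(\beta^2-4\alpha)$. The average of $R$ over $\beta$ does not depend on $\alpha$. Its average over $\alpha$ is $1$ for $\beta=0$ and $1-\rho$ otherwise. Hence
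\[
(\Pi R)(\alpha,\beta)=\chi(\beta^2-4\alpha)+\rho\,\one_{\beta\neq0}.
\]
Index $D$ by $t\in\F_p^*$ and $U$ by $\alpha\in\F_p^*$. Substitution gives
\begin{align*}
G_{DD}[t,t']&=(1-\rho)\one_{t=t'}+\frac\rho p\one_{t=-t'}-\frac1p,\\
G_{UD}[\alpha,t]&=-\frac1p\big(\one_{\alpha=t}+\chi(t)\chi(t-4\alpha)\big).
\end{align*}
Since $G_{DD}$ and $J$ are positive semidefinite, $\|G_{DD}\|\leq1-\rho+\rho/p=1-1/p$. The circulant matrix $\chi(t-t')$ on $\F_p$ has norm $\sqrt p$, so $\|G_{UD}\|\leq(1+\sqrt p)/p$. Also $\|G_{UU}\|\leq2$. The norm of $\diag(\sqrt d)\,G\,\diag(\sqrt d)$ is therefore at most the largest eigenvalue of
\[
\begin{bmatrix}1-1/p&\sqrt\rho\,(1+\sqrt p)/p\\ \sqrt\rho\,(1+\sqrt p)/p&2\rho\end{bmatrix}.
\]
This eigenvalue is below one when $\rho(1+\sqrt p)^2/p^2<(1-2\rho)/p$, that is, when $(1+\sqrt p)^2<p(p-3)$. The inequality holds for $p\geq7$, which proves (a).

\emph{Value and number of traps.} We have $|\Omega|=(p-1)(p-2)$ and $\sum s^3=\lambda\|s\|_2^2=(1-2\rho)(p-2)$. For unit weights, \eqref{eq:cubic} gives
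\[
f(u)=N^2p^{-3/2}\sum s^3=\sqrt p\,(p-1)(p-2)(p-3).
\]
The maximum is the number of terms in~\eqref{eq:fu}, namely $(p-1)(p-2)^2(p-3)$. The ratio is $\sqrt p/(p-2)<1$. Also $\corr(u)=N\max|s|/(|\Omega|\sqrt p)=\sqrt p/(p-1)$. This proves part 2.

Shifts and automorphisms of $\ZN$ preserve $\Omega$, $f$ and $\corr$. They carry $D$ to each of the sets $\{(\alpha t^j,t+\beta):t\in\F_p^*\}$, where $\alpha\in\F_p^*$, $\beta\in\F_p$ and $j$ is a unit modulo $p-1$. These $N\varphi(p-1)$ sets are distinct. Each is recovered from its trap as the set where $s$ is largest, which proves part 3.\qed

\subsection{Proof of Lemma~\ref{lem:six}}\label{app:six}

We use Singer's construction~\cite{Singer}. Identify $\mathbb{Z}_{q^2+q+1}$ with $\F_{q^3}^*/\F_q^*$, and choose $\vartheta\in\F_{q^3}\setminus\F_q$. Let $V$ be the $\F_q$-span of $1$ and $\vartheta$. The classes of the nonzero elements of $V$ form a Singer set $D$.

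Let $\ell$ be an $\F_q$-linear functional with kernel $V$, and let $\nu\in\F_{q^3}^*$ represent $n$. The fixed points of $\iota_n$ are the projective zeros of the quadratic form $\xi\mapsto\ell(\xi^2/\nu)$ on $V$. Since $q$ is odd, the squares $1,\vartheta^2,(1+\vartheta)^2$ span $\F_{q^3}$, so this form is nonzero. Hence $\iota_n$ has at most two fixed points.

Choose six distinct elements of $D$ uniformly at random to form $Z$. Suppose that the $\iota_n$-invariant set $Z\cap\iota_n(Z)$ has at least five elements. Then $Z$ can be labeled so that $\iota_n$ exchanges $m_1$ with $m_2$, exchanges $m_3$ with $m_4$, and maps $m_5$ into $\{m_5,m_6\}$.

The elements $m_1+m_2-n$ and $m_3+m_4-n$ lie in $D$. Their difference $m_1+m_2-m_3-m_4$ is nonzero by the Sidon property, so it determines both of them. Thus $m_1,\dots,m_4$ determine $n$. Given these four elements, the probability that $\iota_n(m_5)\in\{m_5,m_6\}$ is $O(1/q)$. A union bound over the $6!$ labelings shows that $Z$ fails with probability $O(1/q)$.\qed

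\subsection{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

By Lemma~\ref{lem:lift} we may take $N=q^2+q+1$. All implied constants are absolute, and $q$ is large. Let $D$ and $Z$ be as in Lemma~\ref{lem:six}, and set
\[
g=\one_D-\tfrac34\one_Z,\qquad g^-[n]=g[-n],\qquad
S=\|g\|_2^2=q-\tfrac{37}8,\qquad L=S+\tfrac18=q-\tfrac92 .
\]
For $a\neq0$ we have $|\hat g[a]|=\sqrt q+O(1)$. Put $\mu=|\hat g|^2/L$, so that $\mu[a]=1+O(q^{-1/2})$ for $a\neq0$.

\emph{Step 1: an approximate critical point.} Let $\tau=g*g*g^-$. Thus $\tau[n]$ is the sum of $g[m]g[m']g[m'']$ over the solutions of $m+m'-m''=n$ in $D$. For $n\in D$, the Sidon property gives
\[
\tau[n]=2Sg[n]-g[n]^3 .
\]
For $n\notin D$ there are $q+1$ solutions, one for each $m$. At most $6+6+12$ of them involve an element of $Z$. Since $g[m'']\leq1$,
\[
q-23\leq\tau[n]\leq\sum_{m\in D}g[m]\,g[\iota_n(m)]
=q+1-9+\tfrac9{16}|Z\cap\iota_n(Z)|\leq q-\tfrac{23}4 .
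\]
Define $s_0=(\tau-q+\frac{23}4)/L$. Then $\hat s_0=\mu\hat g$ at nonzero frequencies, and
\begin{equation}\label{eq:s0}
s_0=1\ \text{ on }D\setminus Z,\qquad
s_0=-\tfrac12+O(1/q)\ \text{ on }Z,\qquad
-O(1/q)\leq s_0\leq0\ \text{ outside }D.
\end{equation}
The residual $e=s_0^2-g$ vanishes on $D\setminus Z$. It is $O(q^{-1})$ on $Z$ and $O(q^{-2})$ outside $D$.

\emph{Step 2: an exact critical point.} We look for $\Delta\in\RN$ such that
\begin{equation}\label{eq:fixed}
\Delta=K*h,\qquad\text{where }K=(g*g^--1)/L\ \text{ and }\ h=(s_0+\Delta)^2-g .
\end{equation}
Let $\kappa=K[0]=(S-1)/L=1+O(1/q)$, and let $E$ be $K$ with its entry at $0$ set to zero. If $t=m-m'\neq0$ with $m,m'\in D$, then $E[t]=(g[m]g[m']-1)/L$. So $|E|\leq1/L$, and $E$ is supported on $(Z-D)\cup(D-Z)$. In particular $\|E\|_1=O(1)$.

For $n\notin Z$, at most $18$ elements $m\in D$ have $E[n-m]\neq0$. Indeed, fix $m_0\in Z$. The equation $n-m=m_0-m'$ has one solution $(m,m')\in D^2$, and the equation $n-m=m'-m_0$ has at most two.

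Since $h=e+2s_0\Delta+\Delta^2$, equation~\eqref{eq:fixed} is equivalent to
\[
\Delta=\Phi(\Delta):=\frac{\kappa(e+\Delta^2)+E*h}{1-2\kappa s_0}.
\]
By~\eqref{eq:s0}, every entry of the denominator has modulus at least $1/2$. Consider the box defined by $|\Delta|\leq q^{-3/4}$ on $Z$ and $|\Delta|\leq q^{-3/2}$ elsewhere. On this box,
\begin{equation}\label{eq:h}
h=O(q^{-3/4})\ \text{ on }Z,\qquad
h=O(q^{-3/2})\ \text{ on }D\setminus Z,\qquad
h=O(q^{-2})\ \text{ outside }D.
\end{equation}
The bounds on $E$ give $E*h=O(q^{-7/4})$ outside $Z$ and $E*h=O(q^{-3/2})$ on $Z$. Hence $\Phi(\Delta)$ is $O(q^{-7/4})$ outside $Z$ and $O(q^{-1})$ on $Z$. So the continuous map $\Phi$ sends the box into itself, and Brouwer's theorem provides a solution of~\eqref{eq:fixed} in the box.

Put $s_1=s_0+\Delta$. At nonzero frequencies $\hat K=\mu$, and therefore
\begin{equation}\label{eq:s1}
\hat s_1=\mu(\hat g+\hat h)=\mu\,\widehat{s_1^2}.
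\end{equation}
By~\eqref{eq:h}, $\|h\|_1=O(1)$ and $\|h\|_2=O(q^{-3/4})$. The first bound and~\eqref{eq:s1} give $|\hat s_1[a]|=\sqrt q+O(1)$ for $a\neq0$.

Finally, let $s=s_1-c$, where the constant $c$ is chosen so that $\hat s[0]=\sqrt q$. By~\eqref{eq:s0}, $\sum s_1=O(q)$, so $c=O(1/q)$. Define $r=|\hat s|/\sqrt q$ and $u=\phase(\hat s)$. Then $r$ is even and $r=1+O(q^{-1/2})$. The normalization of $r$ only multiplies $f$ by a constant. Moreover $\widehat{s^2}=\lambda\hat s$, where
\[
\lambda[a]=1/\mu[a]-2c=1+O(q^{-1/2})\ \text{ for }a\neq0,
\qquad\lambda[0]=\|s\|_2^2/\sqrt q\geq1 .
\]
Since $\max s=1+O(1/q)$, condition (b) of Lemma~\ref{lem:hess} holds.

\emph{Step 3: the Hessian.} Every $v\in\calV$ has $\hat v[0]=0$. The constant $c$ therefore cancels from condition (a), which becomes $2\sum s_1v^2<\|v\|_{1/\mu}^2$.

Let $G$ be the matrix~\eqref{eq:G}. For $a\neq0$, equation~\eqref{eq:s1} gives $u[a]=\phase(\hat g[a]+\hat h[a])$. This differs from $\phase(\hat g[a])$ by at most $2|\hat h[a]|/|\hat g[a]|$. Also $u[0]=\phase(\hat g[0])=1$. Hence $\mu u^2=\hat g^2/L+\hat\eta$, where $|\hat\eta|=O(|\hat h|/\sqrt q)$ entry-wise. By Parseval's identity, $\|\eta\|_2=O(q^{-5/4})$. Now
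\[
G[m,n]=\frac{(g*g^-)[m-n]-(g*g)[m+n]}L-\eta[m+n].
\]
For distinct $m,n\in D$, the numerator is $g[m]g[n]-2g[m]g[n]$. For $m=n\in D$ it is $S-g[m]^2$. On $D\times D$ the first term is thus $(SI-gg^\top)/L$, which has norm $S/L$. Each residue equals $m+n$ for at most two pairs in $D\times D$, so the second term has Frobenius norm at most $\sqrt2\|\eta\|_2$ there. We conclude that
\[
\|G_{DD}\|\leq1-\frac1{8L}+O(q^{-5/4}).
\]
By~\eqref{eq:s0} and the bounds on $\Delta$, we have $s_1\leq\one_D+q^{-3/2}$ entry-wise. Also $\|v\|_2^2\leq2\|v\|_{1/\mu}^2$ on $\calV$. Lemma~\ref{lem:test} with $d=\one_D$ now gives
\[
2\sum s_1v^2\leq\Big(1-\frac1{8L}+O(q^{-5/4})\Big)\|v\|_{1/\mu}^2 .
\]
For large $q$ the factor is below one, which proves (a).

\emph{Step 4: value and correlation.} By~\eqref{eq:s0} and the bounds on $\Delta$ and $c$, we have $\sum s^3=q+O(1)$. For the weights given by $r$, equation~\eqref{eq:cubic} yields $f(u)=N^2q^{-3/2}(q+O(1))$. On the other hand, $\max f=N^2(1+O(q^{-1/2}))$. So $u$ is a trap with the stated value. Since $u=\hat s/\sqrt q+O(q^{-1/2})$ entry-wise,
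\[
\corr(u)\leq\max|s|/\sqrt q+O(q^{-1/2})=O(q^{-1/2}).
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Write $\beta(a,b)=u[a]u[b]\overline{u[a+b]}$. Along $u\,e^{it\theta}$, the first two derivatives of $f$ at $t=0$ are
\begin{equation}\label{eq:derivs}
\begin{aligned}
f'&=-\sum_{a,b}w(a,b)\,\Im\{\beta(a,b)\}\,(\theta[a]+\theta[b]-\theta[a+b]),\\
f''&=-\sum_{a,b}w(a,b)\,\Re\{\beta(a,b)\}\,(\theta[a]+\theta[b]-\theta[a+b])^2 .
\end{aligned}
\end{equation}

\emph{Part 1.} The terms of $f$ that involve $u[0]$ add up to $\Re\{\overline{u[0]}(2N-1+\xi)\}$, where $\xi=\sum_{a\neq0}u[a]u[-a]$. At a second-order critical point, this forces $u[0]=\phase(2N-1+\xi)$. Since $|\xi|\leq N-1$, we get $\Re\{u[0]\}\geq\sqrt3/2$.

The linear form $\theta[a]+\theta[b]-\theta[a+b]$ has squared norm $1$ if $a=0$ or $b=0$. It has squared norm $5$ if $a=b\neq0$, and $3$ otherwise. The trace of the Hessian is non-positive, so
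\[
0\leq3f(u)-2(2N-1)\Re\{u[0]\}+2\sum_{a\neq0}w(a,a)\Re\{\beta(a,a)\}.
\]
Hence $3f(u)\geq\sqrt3(2N-1)-2(N-1)\geq2(\sqrt3-1)N$.

\emph{Part 2.} Let $\chi$ be the Legendre symbol modulo $N$, so that $\chi(-1)=-1$. Write $c=-a-b$. Set $w(a,b)=1-\frac4{N+1}$ if $\chi(a)=\chi(b)=\chi(c)\neq0$, and $w(a,b)=1$ otherwise. These weights are admissible and symmetric in $a,b,c$. They satisfy $\max f=\sum w\geq N^2-4N$.

Take $u[0]=1$ and $u[a]=i\chi(a)$ for $a\neq0$. Then $\beta(a,b)=1$ for the $3N-2$ pairs with $abc=0$, and $\beta(a,b)=-i\chi(abc)$ for all other pairs. Thus $f(u)=3N-2$, and $f''\leq0$ by~\eqref{eq:derivs}.

By~\eqref{eq:derivs} and the symmetry in $a,b,c$, the gradient vanishes if $\sum_bw(a,b)\chi(bc)=0$ for each $a\neq0$. We have
\[
\sum_b\chi(bc)=-\sum_b\chi(b(b+a))=1,\qquad
\sum_{b\neq0,-a}\chi(ab)=\sum_{b\neq0,-a}\chi(ac)=1 .
\]
The number of $b$ with $\chi(b)=\chi(c)=\chi(a)$ is therefore
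\[
\frac14\sum_{b\neq0,-a}(1+\chi(ab))(1+\chi(ac))=\frac{N+1}4 .
\]
Each such $b$ has $\chi(bc)=1$. It follows that $\sum_bw(a,b)\chi(bc)=1-\frac4{N+1}\cdot\frac{N+1}4=0$.\qed

\end{document}
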